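# The Number of Pieces in Interquantile Shrinkage

Claude

*Autonomous unpublished manuscript*

## Abstract

Interquantile shrinkage fuses regression slopes across $K$ quantile levels, and it is tuned by a criterion that counts the nonzero slope differences. We ask how this count depends on the grid. We consider one predictor, i.i.d. errors and equally spaced interior levels, with $K\to\infty$ and $K\le n^{1/2-\epsilon}$. For the fused lasso, uniformly over all but the smallest penalties, the count is asymptotically proportional to a density-weighted $L_1$ norm of the differences, with a universal constant. A fixed degree of smoothing that does not flatten the fit leaves about $\sqrt K$ pieces. Adaptive weights reduce this to $(\log K)^{1/3+o(1)}$. The fused lasso tuned by AIC reports a constant times $K^{2/3}$ false differences, and its gain over separate quantile regression decays like $K^{-1/3}$. The gain also vanishes for the adaptive and sup-norm penalties. For the fused lasso, a nontrivial limit requires a charge of order $\sqrt K$ per difference.

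**Key Words:** AIC; Degrees of freedom; Fused lasso; Integrated random walk; Quantile regression; Stable process.

## 1 Introduction

Quantile regression (Koenker and Bassett, 1978) describes the effect of a predictor by a slope that may change with the quantile level. Jiang, Wang and Bondell (2013) proposed fitting $K$ levels jointly while penalizing the differences between neighboring slopes. They established oracle properties for fixed $K$. They chose the penalty by an AIC in which, for the lasso penalties, the degrees of freedom are the number of nonzero differences.

The grid is chosen by the analyst, and refining it adds no observations. It is therefore natural to ask how many nonzero differences a fused fit has on a fine grid, and what AIC does with that number. Szendrei, Bhattacharjee and Schaffer (2024) found in simulations that selection rates change with the grid. It is also known that counting parameters does not give the right penalty for a sum of dependent losses (Varin and Vidoni, 2005). We know of no result that determines the count or the selected fit.

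The difficulty is that the noise across quantile levels is Brownian. For independent Gaussian noise, the number of pieces is an unbiased estimate of the degrees of freedom (Tibshirani and Taylor, 2012). For Brownian noise, the closest results come from the Burgers equation. There, Sinai (1992) and Bertoin (1998) showed that isotonic fits to Brownian motion increase on a set of dimension $1/2$. Dembo, Ding and Gao (2013) and Denisov and Wachtel (2015) obtained the corresponding persistence probabilities for integrated random walks. These results suggest the order $\sqrt K$ for the unweighted penalty. They do not give a law of large numbers along the solution path, and they do not cover adaptive weights.

In this work, we prove such a law for the quantile regression estimator itself, with $n$ and $K$ growing together. We treat one predictor with i.i.d. errors, so the true slope is constant and every reported difference is false. The law says that the count is asymptotically a weighted version of the $L_1$ penalty. We evaluate this weighted penalty in closed form under light smoothing, and deduce the limit of the AIC choice. We also show that adaptive weights change the order of the count from a power of $K$ to a power of $\log K$.

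Section 2 defines the estimators, Section 3 states the results, and Section 4 discusses their scope. The proofs are in the appendix.

## 2 Model and Estimators

### 2.1 Model Setup

We observe $y_i=\beta x_i+e_i$, $i=1,\dots,n$, with the intercept absorbed into $e_i$. The errors have density $f$ and quantile function $Q$. Fix $0<a<b<1$, and put
$$T=b-a,\qquad \Delta=T/K,\qquad \tau_k=a+k\Delta,\quad k=1,\dots,K.$$
With $\rho_\tau(r)=r\{\tau-I(r<0)\}$, define
$$\omega(\tau)=f\{Q(\tau)\},\qquad f_k=\omega(\tau_k),\qquad \sigma(\tau)=E\rho_\tau\{e_1-Q(\tau)\}.$$

### 2.2 Penalized Joint Quantile Estimators

Write $d_k=\beta_k-\beta_{k-1}$. The estimators minimize
$$\sum_{k=1}^K\sum_{i=1}^n\rho_{\tau_k}(y_i-\alpha_k-\beta_kx_i)+\lambda\,\mathrm{pen}(d_2,\dots,d_K).$$
Let $\tilde\beta_k$ and $\tilde d_k$ come from separate quantile regression, that is, from $\lambda=0$. The three penalties are:

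- fused lasso (FL): $\sum_k|d_k|$;
- fused adaptive lasso (FAL): $\sum_k|d_k|/|\tilde d_k|$, with $d_k$ fixed at zero if $\tilde d_k=0$;
- fused sup-norm (FS): $\max_k|d_k|$.

With one predictor, the adaptive sup-norm penalty has the same path as FS. Our results hold for every choice of minimizers. They also hold if non-crossing is imposed on a fixed bounded range of $x$.

For a fit $\hat\beta$, define its count and its weighted variation by
$$\hat N=\#\{k\ge2:\hat d_k\ne0\},\qquad \hat V=\sqrt n\sum_{k=2}^Kf_k|\hat d_k|.$$

### 2.3 Tuning

We select $\lambda\ge0$ by minimizing
$$\mathrm{IC}_\kappa=\sum_{k=1}^K\log\Big\{\sum_{i=1}^n\rho_{\tau_k}(y_i-\hat\alpha_k-\hat\beta_kx_i)\Big\}+\frac{\kappa}{n}\,\mathrm{edf},$$
where $\kappa=\kappa_n\ge0$ is nonrandom. For FL and FAL, $\mathrm{edf}=\hat N$. For FS, it is the number of distinct $\hat d_k$. The AIC of Jiang, Wang and Bondell (2013) is the case $\kappa=1$.

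## 3 Asymptotic Properties

We use the following conditions.

(A1) The pairs $(x_i,e_i)$ are i.i.d., $x_i$ is independent of $e_i$, and $E|e_i|<\infty$. The predictor is bounded, with mean 0 and variance 1.

(A2) The density $f$ is positive and twice continuously differentiable on a neighborhood of $[Q(a),Q(b)]$.

(A3) $K\to\infty$, and $K\le n^{1/2-\epsilon_0}$ for some $\epsilon_0>0$.

### 3.1 Fused Lasso Estimator

Let $S_0=0,S_1,\dots$ be a random walk with standard normal steps. Consider the nondecreasing least squares fit to $S_0,\dots,S_m$, and call its maximal intervals of constancy *blocks*. Let $q_m$ be its number of jumps. Let $A_m$ be the event that its one-point blocks are exactly $\{0\}$ and $\{m\}$.

**Proposition 1.** *Both series in*
$$c=\frac{\sum_{m\ge1}E(q_m;A_m)}{\sum_{m\ge1}E(S_m;A_m)}$$
*converge, and $\sqrt{\pi/2}\le c<\infty$.*

For FL, we measure the penalty by $\mu=\lambda\Delta/\sqrt n$.

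**Theorem 1.** *Under (A1)–(A3), FL satisfies*
$$\sup_{\mu\ge K^{-2/3}}\frac{|\sqrt\Delta\,\hat N-c\hat V|}{1+\mu^{-1/3}}\xrightarrow{p}0.$$
*For fixed $\mu>0$, $\hat V=O_p(1)$. Moreover, $\liminf_nP(\hat V>1)\to1$ as $\mu\downarrow0$.*

The same constant $c$ applies to all error and design distributions satisfying the conditions. Under light smoothing, both $\hat V$ and $\hat N$ become deterministic and distribution-free to first order. Put
$$\gamma=\frac{2\pi\,3^{1/3}}{\Gamma(1/6)^2}\approx0.292.$$

**Theorem 2.** *Assume (A1)–(A3). Let $\mu=\mu_n\to0$ be nonrandom, with $\mu\ge K^{-2/3}$. Then FL satisfies*
$$\mu^{1/3}\hat V\xrightarrow{p}\gamma T,\qquad \mu^{1/3}\sqrt\Delta\,\hat N\xrightarrow{p}c\gamma T.$$

### 3.2 Fused Adaptive Lasso Estimator

**Theorem 3.** *Assume (A1)–(A3), fix $\mu,\epsilon>0$, and take $\lambda=\mu(2\Delta^{-1}\log K)^{1/2}$. With probability tending to one, FAL satisfies*
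$$\hat V\,(\log K)^{1/3-\epsilon}\le\hat N\le(\log K)^{1/3+\epsilon}.$$
*Moreover, $\liminf_nP(\hat V>1)\to1$ as $\mu\downarrow0$.*

The exponent comes from a balance. FAL jumps only where the standardized $|\tilde d_k|$ is nearly maximal, and the costs of jumping at such levels differ by about $1/\log K$. Moving a jump a distance $h$ changes the rest of the objective by about $h^{3/2}$. FAL therefore behaves like FL on a grid of spacing $h=(\log K)^{-2/3}$, which gives $h^{-1/2}$ pieces.

### 3.3 Information Criteria

Let $H=T/\int_a^b\{\omega(\tau)\sigma(\tau)\}^{-1}d\tau$.

**Theorem 4.** *Under (A1)–(A3), FL tuned by AIC satisfies:*

1. $\hat\lambda\sqrt{\Delta/n}\xrightarrow{p}cH$;
2. $\hat N/K^{2/3}\xrightarrow{p}\gamma(c^2T/H)^{1/3}$;
3. $K^{1/3}\,n\Delta\sum_kf_k\{(\tilde\beta_k-\beta)^2-(\hat\beta_k-\beta)^2\}\xrightarrow{p}3\gamma(c^2H^2T)^{1/3}\{Q(b)-Q(a)\}$.

Part 3 measures the squared error saved by shrinkage. Complete fusion saves a positive amount of order one on this scale, whereas the AIC choice saves order $K^{-1/3}$.

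The last theorem treats other penalties and other charges. For the selected fit, put $\hat D=n\Delta\sum_k(\hat\beta_k-\tilde\beta_k)^2$.

**Theorem 5.** *Assume (A1)–(A3), and tune by $\mathrm{IC}_\kappa$.*

1. *$\hat D\xrightarrow{p}0$ for FL if $\kappa=o(\sqrt K)$, for FAL if $\kappa\le K/(\log K)^{1/3+\epsilon}$ for some $\epsilon>0$, and for FS if $\kappa=O(1)$.*
2. *For FL with $\kappa/\sqrt K\to\infty$, $\hat V\xrightarrow{p}0$.*
3. *For FL with $\kappa/\sqrt K$ tending to a finite positive limit, $\hat D$ is bounded away from zero in probability and $\liminf_nP(\hat V>1)>0$.*

Thus, under AIC, all three methods are asymptotically equivalent to separate quantile regression in integrated squared distance. For FL, a charge of order $\log n$ does not help once $K/\log^2n\to\infty$.

## 4 Discussion

Every statement of convergence in probability above extends to alternatives contiguous to our model. In particular, for FL, a charge much larger than $\sqrt K$ erases contiguous slope heterogeneity, while a charge much smaller than $\sqrt K$ does not smooth. We do not claim that any particular multiple of $\sqrt K$ is optimal.

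The results are asymptotic, and we report no simulations. They do not contradict the gains that Jiang, Wang and Bondell (2013) observed with nine levels. We have no closed form for $c$. Several predictors, fixed heteroscedastic alternatives and grids finer than (A3) are not covered.

## Appendix

Throughout, $C$ is a constant that may change from line to line, and "whp" means with probability tending to one. For $v\in\mathbb R^K$, write
$$\nabla v_k=v_k-v_{k-1},\qquad \mathrm{TV}(v)=\sum_k|\nabla v_k|,\qquad \|v\|^2=\Delta\sum_kf_kv_k^2.$$
A *knot* of $v$ is an index with $\nabla v_k\ne0$. A *run* is a maximal sequence of successive knots of one sign.

Put $\hat g=\sqrt n(\hat\beta-\beta)$, $\tilde g=\sqrt n(\tilde\beta-\beta)$ and $\delta=n^{-1/4}\log^2n$. By (A3), $\delta\sqrt K\log K\le K^{-\epsilon_0/2}$ for large $n$.

### A.1 Reduction to a Gaussian problem

Define
$$L_k(u,v)=\sum_i\rho_{\tau_k}\{e_i-Q(\tau_k)-(u+vx_i)/\sqrt n\},\qquad \ell_k(v)=\min_uL_k(u,v).$$

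**Lemma 1.** *For each $n$ there is a Brownian bridge $B$, on a suitable probability space, with the following property. Whp, for all $k$ and $|v|\le\log n$, every subgradient of $\ell_k$ at $v$ is within $\delta$ of $f_kv-B_k$, where $B_k=B(\tau_k)$.*

*Proof.* Almost surely, no nonvertical line contains three observations. So every subgradient of $L_k$ is within $Cn^{-1/2}$ of
$$U_k(u,v)=n^{-1/2}\sum_i(1,x_i)\big[I\{e_i\le Q(\tau_k)+(u+vx_i)/\sqrt n\}-\tau_k\big].$$
For $|u|,|v|\le\log n$, the summands of $U_k(u,v)-U_k(0,0)$ come from a bounded VC-type class with second moments at most $s^2=Cn^{-1/2}\log n$. The empirical process of such a class has expected supremum $O\{s\sqrt{\log(1/s)}+n^{-1/2}\log(1/s)\}$ (Chernozhukov, Chetverikov and Kato, 2014, Corollary 5.1). Expanding the mean gives, uniformly,
$$U_k(u,v)=U_k(0,0)+f_k\cdot(u,v)+O_p(n^{-1/4}\log n).$$
Since $\max_k|U_k(0,0)|=O_p(1)$, convexity places every minimizing $u$ in $[-\log n,\log n]$ whp. A subgradient of $\ell_k$ is the second coordinate of a subgradient of $L_k$ at such a $u$.

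Now order the $x_i$ by the values of $e_i$. They remain i.i.d.; let $X_j$ be their partial sums. The second coordinate of $U_k(0,0)$ is $n^{-1/2}(X_{m_k}-\tau_kX_n)$, where $m_k=\#\{i:e_i\le Q(\tau_k)\}=n\tau_k+O_p(\sqrt n)$ uniformly. The sums $X_j$ are uniformly within $O_p(\log n)$ of a Brownian motion (Komlós, Major and Tusnády, 1976). The Brownian modulus of continuity completes the proof. ∎

Put $Y=B/\omega$, $Y_k=Y(\tau_k)$ and $M=1+\sup_{[a,b]}|Y|$. Whp, each $\ell_k$ is strictly increasing above $M$ and strictly decreasing below $-M$. Clipping to $[-M,M]$ increases none of the penalties. Hence every fit has $\max_k|\hat g_k|\le M$.

On a bounded range of $x$, adjacent fitted lines are then at least $\Delta/C-Cn^{-1/2}\log n>0$ apart. So non-crossing constraints do not change the minimizers.

Lemma 1 also gives $\tilde g_k=Y_k+O(\delta)$ and, for $|v|\le M$,
$$\ell_k(v)-\ell_k(\tilde g_k)=\tfrac12f_k(v-Y_k)^2+O(\delta|v-Y_k|+\delta^2).\tag{1}$$
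The uniform law of large numbers gives $\max_k|\ell_k(\tilde g_k)/n-\sigma(\tau_k)|\xrightarrow{p}0$. Since $K\delta^2\to0$, we obtain, uniformly over all fits,
$$\mathcal I:=n\Big\{\mathrm{IC}_\kappa-\sum_k\log\ell_k(\tilde g_k)\Big\}=\{1+o_p(1)\}\sum_k\frac{f_k(\hat g_k-Y_k)^2}{2\sigma(\tau_k)}+\kappa\,\mathrm{edf}+o_p(1).\tag{2}$$

Finally, $Y$ is continuous and has unbounded variation, while balls for the total variation seminorm are closed in $L_2$. Therefore
$$\inf\Big\{\|v-Y\|:\sum_kf_k|\nabla v_k|\le1\Big\}\ \text{ is bounded away from zero in probability.}\tag{3}$$

### A.2 The Gaussian fused lasso

Let $g=g(\mu)$ minimize $\frac12\|g-Y\|^2+\mu\mathrm{TV}(g)$, and let $J(\mu)$ be the minimum. Let $N$ be the number of knots of $g$, and put $V=\sum f_k|\nabla g_k|$ and $R=\|g-Y\|^2$. Both $J$ and $R$ are nondecreasing in $\mu$, and $\min Y_k\le g_j\le\max Y_k$ for all $j$.

With $r_k=B_k-f_kg_k$ and $z_k=-\Delta\sum_{j<k}r_j$, the fit is characterized by
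$$z_1=z_{K+1}=0,\qquad|z_k|\le\mu,\qquad z_k=\mu\,\mathrm{sign}(\nabla g_k)\ \text{at knots}.\tag{4}$$
It is continuous and piecewise affine in $(Y,\mu)$. Its value on a block $I=[i,j]$ is
$$\Big\{\sum_If_kY_k+(z_{j+1}-z_i)/\Delta\Big\}\Big/\sum_If_k.\tag{5}$$
In particular, $g$ is 1-Lipschitz in $Y$ for the sup-norm. Since $z$ is maximal at an upward knot $k$,
$$r_{k-1}\le0\le r_k\tag{6}$$
there. The inequalities are reversed at a downward knot.

Part (i) below adapts a decomposition of Dembo, Ding and Gao (2013). For related monotonicity of jump sizes, see Cristoferi, Ferreira, Fonseca and Iglesias (2025).

**Lemma 2.**

(i) *There are functions $\Theta_k^\pm(Y,\mu)$ with $(\pm\nabla g_k)_+=(\Theta_k^\pm)_+$. They are nonincreasing in $\mu$ and 2-Lipschitz in $Y$ for the sup-norm. Moreover, $\Theta_k^\pm\mp\nabla Y_k$ depends on $Y$ only through its other increments.*

(ii) *If $g'=g\{(1+\theta)\mu\}$ with $\theta,\mu>0$, then $\|g-g'\|^2\le\theta^2R(\mu)$ and $0\le\mathrm{TV}(g)-\mathrm{TV}(g')\le\theta R(\mu)/\mu$.*

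(iii) *$EJ(\mu)\le C\mu^{2/3}$. The same holds when $Y$ is a Brownian motion and $f_k\equiv1$.*

*Proof.* (i) Replace the single term $\mu|\nabla g_k|$ by $\pm\mu\nabla g_k$, and let $\Theta_k^\pm$ be $\pm\nabla g_k$ at the new minimizer. By (4), the two minimizers agree if either has $\pm\nabla g_k>0$. This gives the identity.

The new problem separates into the indices $j<k$ and $j\ge k$. Each part is equivariant under adding a constant to its data, which gives the last claim. Formula (5) holds for each part, with $z_k=\pm\mu$ and all other block endpoints having $z\in\{0,\mu,-\mu\}$. On every affine piece it gives the stated monotonicity and Lipschitz bound. Continuity extends them across pieces.

(ii) In the inner product of $\|\cdot\|$, the vector $(Y-g)/\mu$ is a subgradient of TV at $g$. Monotonicity of subgradients gives $\|g-g'\|^2\le\theta\langle Y-g,g-g'\rangle$. The subgradient inequality gives $\mathrm{TV}(g)-\mathrm{TV}(g')\le\langle Y-g,g-g'\rangle/\mu$. Apply Cauchy–Schwarz and (i).

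(iii) Cut the indices into groups of length $\lceil\mu^{2/3}/\Delta\rceil$, and use the first value of $Y$ on each group. This vector has expected squared error at most $C\mu^{2/3}$ and expected variation at most $C\mu^{-1/3}$. ∎

By Lemma 1, whp every FL fit $\hat g$ satisfies (4) exactly for some data within $\delta$ of $B$ in sup-norm. Put $C_0=2/\min\omega$ and
$$N^\pm(\mu)=\#\{(k,s):s\in\{+,-\},\ \Theta_k^s>\mp C_0\delta\}.$$
Both counts are nonincreasing in $\mu$. Whp, simultaneously for all $\mu\ge0$,
$$N,\hat N\in[N^-,N^+],\qquad\max_k|\hat g_k-g_k|\le C\delta,\qquad|\hat V-V|\le C\delta N^+.\tag{7}$$

**Lemma 3.** *$E(N^+-N^-)\le CK^{1/2-\epsilon_0/2}\mu^{-1/3}+2K^{-2}$.*

*Proof.* The density of $(B_k)$ is a factor bounded uniformly in $K$ times
$$(2\pi\Delta)^{-(K-1)/2}\exp\Big\{-\frac{B_1^2}{2\tau_1}-\frac{\sum(\nabla B_k)^2}{2\Delta}-\frac{B_K^2}{2(1-b)}\Big\}.\tag{8}$$
This factor does not depend on $B$. So, given $Y_1$ and the other increments, $\nabla Y_k$ is normal with precision $f_k^2/\Delta+O(1)$. By Lemma 2(i), so is $\Theta_k^\pm$.

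If $X\sim N(-xs,s^2)$ and $0<t\le s/\log K$, then for large $K$
$$P(|X|\le t)\le Cts^{-2}(\log K)\,EX_++K^{-3}.$$
For $x>3\sqrt{\log K}$, the last term suffices. Otherwise the probability is at most $C(t/s)\phi(x_+)$, while $EX_+\ge s\phi(x_+)/\{C(1+x_+^2)\}$, where $\phi$ is the standard normal density.

Take $t=C_0\delta$ and sum over $k$ and both signs. Then use $E\,\mathrm{TV}(g)\le EJ/\mu\le C\mu^{-1/3}$. ∎

### A.3 Removing the error density

For fixed $\mu>0$, define
$$G_1=f_1g_1,\qquad\nabla G_k=f_k\nabla g_k,\qquad W=G+r.$$
By (4), $G$ is the fused lasso fit to $W$ with unit weights. It has the same knots and the same $r$ as $g$, and $\mathrm{TV}(G)=V$.

Let $P_0$ be the law of $K-1$ independent $N(0,\Delta)$ variables. Let $\Omega_A$ be the event that $\max|B_k|\le A$ and $\sum(\nabla B_k)^2\le A$. Its probability tends to one as $A\to\infty$, uniformly in $K$.

**Lemma 4.** *For every Borel set $F$, $P(\Omega_A,\nabla W\in F)\le C_AP_0(F)$, where $C_A$ does not depend on $K$ or $\mu$.*

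*Proof.* The map $B\mapsto W$ is a bijection, since the construction can be reversed using (4). It is affine on each region where the blocks and the signs of the knots are fixed. On such a region, the sum of $r$ over each block is fixed.

Take as coordinates the block levels and all but one $r_k$ in each block. A block $I$ contributes $\sum_If_k$ to the Jacobian of $B$. It contributes $|I|$ to the Jacobian of $W$ with respect to the levels of $G$. The map from the levels of $g$ to those of $G$ is triangular with diagonal entries $f_{\min I}$. Thus
$$\Big|\det\frac{\partial B}{\partial W}\Big|=\prod_I\frac{\sum_If_k}{|I|f_{\min I}}\le\prod_I(1+C|I|\Delta)\le C.$$

Also $|W_1|=|B_1|\le A$ on $\Omega_A$. By (8), it now suffices to show that $\sum(\nabla W_k)^2-\sum(\nabla B_k)^2\le C_A\Delta$ on $\Omega_A$. We have
$$\nabla B_k=\nabla W_k+g_{k-1}\nabla f_k=\nabla r_k+f_k\nabla g_k+g_{k-1}\nabla f_k.\tag{9}$$
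Since $g$ is bounded and $\nabla f_k=O(\Delta)$, we need only bound
$$\sum_k\psi_k(B_{k-1}-r_{k-1})\nabla B_k,\qquad\text{where }\psi_k=\frac{\nabla f_k}{\Delta f_{k-1}}.$$
By (A2), $\psi$ is bounded and $\nabla\psi_k=O(\Delta)$. Summation by parts therefore gives, for every vector $v$,
$$\Big|\sum\psi_kv_{k-1}\nabla v_k\Big|\le C\Big\{\max v_k^2+\sum(\nabla v_k)^2\Big\}.\tag{10}$$

At a knot, (6) gives $|\nabla g_k|+|r_{k-1}|/f_{k-1}\le|\nabla Y_k|$. Hence $\sum(\nabla g_k)^2$ and $\sum|r_{k-1}\nabla g_k|$ are at most $C_A$. By (9), so is $\sum(\nabla r_k)^2$. Expand $r_{k-1}\nabla B_k$ by (9), and apply (10) with $v=B$ and $v=r$. ∎

### A.4 Counting knots

**Proof of Proposition 1.** Call an interval $I$ of integers *unsplittable* if the average of $S$ over each initial segment is at least the average $\bar S_I$ over $I$. In that case
$$u_I=S_{\min I}-\bar S_I\ge0,\qquad v_I=\bar S_I-S_{\max I}\ge0.$$
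These quantities depend only on the steps inside $I$, and they vanish when $|I|=1$.

A *chain* is a sequence of adjacent unsplittable intervals with strictly increasing averages. Equivalently, it is the block decomposition of the isotonic fit on its union. The rise from a block $I$ to the next block $I'$ is $\xi-v_I-u_{I'}$, where $\xi$ is the step joining them.

Define a measure on triples $(m,q,D)$ by
$$\Pi(\cdot)=\sum_mP\{A_m,\ (m,q_m,S_m)\in\cdot\}.$$
A chain whose end blocks are single points factors at its one-point blocks into pieces involving disjoint sets of steps. Each interval carries only one chain. So, for $0<s<1$,
$$\sum_{j\ge1}\Big(\int s^m\,d\Pi\Big)^j\le\sum_{m\ge1}s^m<\infty.$$
Letting $s\uparrow1$ shows that $\Pi$ has mass at most one.

Let $p_j=\Pi(q=j)$, so that $p_1=1/2$. Put $\nu=\sum_{m\ge2}P\{[1,m]\text{ unsplittable},(u,v)\in\cdot\}$, and let $\bar\Phi$ be the normal tail. For $j\ge2$,
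$$p_j=\int\bar\Phi(u_1)\bar\Phi(v_1+u_2)\cdots\bar\Phi(v_{j-2}+u_{j-1})\bar\Phi(v_{j-1})\,d\nu^{\otimes(j-1)}.$$
Log-concavity gives $\bar\Phi(u+v)\le2\bar\Phi(u)\bar\Phi(v)$ for $u,v\ge0$. Hence
$$p_j\le\tfrac12(2p_2)^{j-1}.\tag{11}$$
Since $p_1+p_2+p_3\le1$ and $p_3>0$, we have $2p_2<1$.

Given the blocks and their internal steps, the rises are independent normal overshoots above nonnegative thresholds. Each is stochastically at most $|N(0,1)|$. So $q$ and $D$ have a finite exponential moment under $\Pi$, and $0<\int D\,d\Pi\le\sqrt{2/\pi}\int q\,d\Pi$. ∎

**Lemma 5.** *With $P_0$-probability $1-O(1/K)$, the unit-weight fit satisfies, for all $\mu>0$,*
$$|N-c\Delta^{-1/2}\mathrm{TV}(G)|\le N/\log^2K+C(1+1/\mu)\log^4K.$$

*Proof.* Work with the walk $S=W/\sqrt\Delta$, and put $\epsilon=1/\log^2K$. Under $\Pi$ normalized to mass one, $q-cD$ is centered and has an exponential moment. Also $q\ge1$, and $\Pi$ has mass at most one. So for $t=\epsilon/C$,
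$$\int\exp[t\{\pm(q-cD)-\epsilon q\}]\,d\Pi\le e^{Ct^2-t\epsilon}=1.$$
Apply Markov's inequality, with a union bound over the starting point and the number of pieces. With probability $1-O(1/K)$, every chain with one-point end blocks, $q$ jumps and total rise $D$ then satisfies
$$|q-cD|\le\epsilon q+C\log^3K.\tag{12}$$
With the same probability, the steps of $S$ and the oscillation of $W$ are at most $\log K$ in absolute value.

By (4), the blocks between the knots of an upward run form a chain. By (6), the step entering such a block is at least $u_I$, and the step leaving it is at least $v_I$. So the probability that, for some $\mu$, a run contains $j$ successive blocks of length at least two is at most $Kp_{j+1}$. By (11), this is $O(1/K)$ for $j=\lceil C\log K\rceil$.

Thus all but $C\log K$ knots of a run lie between its first and last one-point blocks, where (12) applies. By (6), each remaining jump is at most the corresponding step. A run with $q$ knots therefore contributes an error of at most $\epsilon q+C\log^3K$. Downward runs are symmetric.

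Between runs, $z$ moves by $2\mu$. Hence there are at most $1+T\max|r_k|/(2\mu)\le1+\mu^{-1}\log K$ runs. ∎

**Proof of Theorem 1.** Markov's inequality at dyadic values of $\mu$, with Lemma 2(iii) and monotonicity, gives
$$\sup_{K^{-2/3}\le\mu\le2K}J(\mu)/\mu^{2/3}=O_p(\log K).$$
So $V$ and $R/\mu$ are uniformly $O_p(\log K)\mu^{-1/3}$ on this range.

Cover $[K^{-2/3},K]$ by a geometric grid of ratio $1+1/\log^2K$. It has $O(\log^3K)$ points. Apply Lemmas 3, 4 and 5 at each point, and note that $1/\mu\le K^{4/9}\mu^{-1/3}$. A union bound gives, uniformly on the grid,
$$\sqrt\Delta\,N^\pm(\mu)=cV(\mu)+o_p(1+\mu^{-1/3}).\tag{13}$$
The functions $N^\pm$ and $V$ are monotone. By Lemma 2(i) and (ii), $V$ changes by $O_p(1/\log K)\mu^{-1/3}$ between neighboring grid points. So (13) holds uniformly on $[K^{-2/3},K]$, and (7) transfers it to $\hat N$ and $\hat V$. For $\mu>K$, the fit is constant whp, because $|z_k|\le CM<\mu$.

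For fixed $\mu$, Lemma 2(iii) and (7) give $\hat V=O_p(1)$. They also give $\|\hat g-Y\|\le\sqrt{2J(\mu)}+o_p(1)$. Together with (3), this proves the last claim. ∎

### A.5 Light smoothing

**Lemma 6.** *Let $\mu\to0$ and $\mu/\Delta\to\infty$. Under $P_0$, for each $t\in(0,T]$, the unit-weight fit satisfies*
$$\mu^{1/3}\sum_{k\Delta\le t}|\nabla G_k|\xrightarrow{p}\gamma t,\qquad\mu^{-2/3}\Delta\sum_{k\Delta\le t}r_k^2\xrightarrow{p}\gamma t.$$

*Proof.* Take $W_k=W(k\Delta)$ for a Brownian motion $W$.

*Step 1: crossings.* For a path $X$, let $O_h(X)$ be the largest number of successive nonoverlapping intervals on which its increments alternate in sign and exceed $h$ in size. For a level $y$ that is not a value of $G$, put
$$X^y_k=\Delta\sum_{j<k}(W_j-y)=\Delta\sum_{j<k}(G_j-y)-z_k.$$
By (4), $X^y$ moves by more than $2\mu$ between successive crossings of $y$ by $G$, in alternating directions. Conversely, a rise of more than $2\mu$ requires some $G_j>y$, and such a fall requires some $G_j<y$. So the number of crossings up to time $t$ is within one of $O_{2\mu}(X^y)$ on $[0,t]$. Its integral over $y$ is $\sum_{k\Delta\le t}|\nabla G_k|$.

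Let $\bar X^y(s)=\int_0^s(W-y)$. The quadrature errors over the cells are independent and centered, with variance $\Delta^3/3$. Hence $X^y$ and $\bar X^y$ differ by $O_p(\Delta)=o_p(\mu)$, uniformly in time and in bounded $y$. It therefore suffices to find the asymptotics of $O_h(\bar X^y)$ as $h\to0$, and to apply them with $h=2\mu(1\pm\epsilon)$.

*Step 2: a stable process.* Let $L_t^y$ be the occupation density of $W$. Read at the inverse local time at $y$, the process $\bar X^y$ has the increments of a symmetric $1/3$-stable process $Z$ (Biane and Yor, 1987).

To find its scale, solve the Feynman–Kac equation $\varphi''(x)=2sx\varphi(x)$ on $x>0$. This shows that the area above $y$ has Laplace exponent
$$-\frac{(2s)^{1/3}\mathrm{Ai}'(0)}{2\,\mathrm{Ai}(0)}=\frac{(6s)^{1/3}\Gamma(2/3)}{2\Gamma(1/3)}.$$
The area below $y$ is an independent copy. So $Z$ has characteristic exponent $k_0|\theta|^{1/3}$, with
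$$k_0=\frac{\sqrt3\,6^{1/3}\Gamma(2/3)}{2\Gamma(1/3)}.$$
Since $\bar X^y$ is monotone during each excursion, its count $O_h$ on $[0,t]$ differs by a bounded amount from that of $Z$ on $[0,L_t^y]$.

Let $\vartheta_h$ be the first time that $Z$ exceeds its running minimum by $h$. It has the law of $h^{1/3}\vartheta_1$. Waiting alternately for a rise and a fall of size $h$ gives a renewal process with gaps distributed as $\vartheta_h$, as in Neveu and Pitman (1989). Its count lies between $O_h-1$ and $O_{h'}$, for every $h'<h$. Therefore
$$h^{1/3}O_h(\bar X^y)\xrightarrow{p}L_t^y/E\vartheta_1.$$
The rescaled renewal counts on $[0,l]$ have fourth moments $O(1+l^4)$, and $L_t^y$ has Gaussian tails uniformly in $y$. By Cauchy–Schwarz, the left side is bounded in $L_2$, uniformly in $y$ and $h\le1$. We may therefore integrate over $|y|\le A$ and then let $A\to\infty$. Since $\int L_t^y\,dy=t$, the first limit is $t/E\vartheta_2$.

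We use two exit formulas for the symmetric stable process with exponent $|\theta|^\alpha$, started at $x\in(0,h)$. Its mean exit time is $\{x(h-x)\}^{\alpha/2}/\Gamma(1+\alpha)$ (Getoor, 1961). Its probability of exiting upward is the Beta$(\alpha/2,\alpha/2)$ distribution function at $x/h$ (Blumenthal, Getoor and Ray, 1961).

Restart the process at $x$ after every downward exit. The result lies between $Z-\inf Z$ and $Z-\inf Z+x$. By Wald's identity, its mean time to exit upward is the mean exit time divided by the probability of an upward exit. Letting $x\downarrow0$ with $\alpha=1/3$ gives
$$E\vartheta_h=\frac{h^{1/3}\Gamma(1/6)^2}{2k_0\Gamma(1/3)^2}.$$
Since $\Gamma(1/3)\Gamma(2/3)=2\pi/\sqrt3$, we get $1/E\vartheta_2=\gamma$.

*Step 3: residuals.* Let $J_t(\mu)$ be the minimum of the problem that uses only the indices with $k\Delta\le t$. Its derivative in $\mu$ is the total variation of its minimizer. This derivative is monotone, and Steps 1 and 2 apply to it. Integrate from $\epsilon\mu$ to $\mu$, and bound $J_t(\epsilon\mu)$ by Lemma 2(iii). This gives $\mu^{-2/3}J_t(\mu)\xrightarrow{p}3\gamma t/2$.

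The restriction of $G$ attains $J_t(\mu)$ to within $2\mu\max|W_k|=o_p(\mu^{2/3})$. Otherwise, replacing it by the restricted minimizer would improve $G$. Subtracting the penalty, which is $\{\gamma t+o_p(1)\}\mu^{2/3}$, proves the second limit. ∎

**Proof of Theorem 2.** The vectors $\nabla G$ and $r$ are functions of $\nabla W$. So Lemma 4 transfers Lemma 6 to our model. Approximating a continuous function $\chi$ by step functions gives
$$\mu^{1/3}\sum_k\chi(\tau_k)f_k|\nabla g_k|\xrightarrow{p}\gamma\int_a^b\chi,\qquad\mu^{-2/3}\Delta\sum_k\chi(\tau_k)r_k^2\xrightarrow{p}\gamma\int_a^b\chi.\tag{14}$$
Take $\chi=1$, and use (7) and (13). ∎

### A.6 Proof of Theorem 3

Put $L=\log K$, $\Lambda=\log L$ and $h=L^{-2/3}$. Constants may now depend on $\mu$.

*Step 1: the weights.* Let $\tilde\eta_k=f_k\nabla\tilde g_k/\sqrt\Delta$. Write $B$ as a Brownian motion minus a linear function. Then there are i.i.d. standard normal $\eta_k$ with $\max|\tilde\eta_k-\eta_k|\le1/L$ whp.

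Choose $q$ with $P(|\eta_k|>q)=\Delta\Lambda^2/h$, so that $q^2=2L+O(\Lambda)$. Call $k$ *marked* if $|\eta_k|>q$. Whp, every subinterval of $[a,b]$ of length $h$ contains a marked level, and $\max|\eta_k|\le\sqrt{2L}$.

Put $\mu'=\mu\sqrt{2L}/q=\mu+O(\Lambda/L)$. By Lemma 1, $\hat g$ satisfies (4) for data within $\delta$ of $B$, with $\mu$ replaced at index $k$ by $w_k=\mu'f_kq/|\tilde\eta_k|$. Whp,
$$w_k\ge\mu'f_k-C\Lambda/L\ \text{ for all }k,\qquad w_k\le\mu'f_k+C/L\ \text{ for marked }k.\tag{15}$$

Since $|\nabla z_k|\le CM\Delta$, knots of opposite signs are at least $1/(CM)$ apart in $\tau$. All knots are at least this far from $a$ and $b$. So there are $O_p(1)$ runs, and whp $\hat g$ is monotone within distance $3h$ of every knot. We treat upward knots; downward knots are symmetric.

*Step 2: behavior near a knot.* Put $\zeta_j=z_j-\mu'f_j$ and $Y^+=Y+\mu\omega'/\omega$. Uniformly in $j$,
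$$\zeta_{j+1}-\zeta_j=\Delta f_j\{\hat g_j-Y^+(\tau_j)+o(\sqrt h)\}.$$
Whp, $Y^+$ oscillates by at most $C\sqrt{h\Lambda}$ on every interval of length $3h$.

Let $k$ be an upward knot. Sum the last display between $k$ and a marked level on each side, at a distance between $h$ and $2h$. Monotonicity of $\hat g$ and (15) give
$$\begin{aligned}\hat g_k-Y^+(\tau_k)&\le C\sqrt{h\Lambda}+(C/L-\zeta_k)/h_+,\\ Y^+(\tau_k)-\hat g_{k-1}&\le C\sqrt{h\Lambda}+(C/L-\zeta_k)/h_-,\end{aligned}\tag{16}$$
where $h/C\le h_\pm\le Ch$.

Now $\zeta_k=w_k-\mu'f_k\ge-C\Lambda/L$, and $1/L=h^{3/2}$. So both $\nabla\hat g_k$ and $|\hat g_k-Y^+(\tau_k)|$ are at most $s:=C\Lambda\sqrt h$. Hence $\hat V\le C\Lambda L^{-1/3}\hat N$, which is the lower bound.

*Step 3: knots per cell.* Adding the inequalities (16) and using $\nabla\hat g_k>0$ gives $\zeta_k\le C\sqrt\Lambda/L$. Every knot therefore has $|\eta_k|\ge q-C\sqrt{\Lambda/L}$. Each index has this property with probability at most $e^{C\sqrt\Lambda}\Delta\Lambda^2/h$, independently of the others.

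Divide $[a,b]$ into cells of length $h$. By Chernoff's bound and a union bound, whp no cell contains more than $3\Lambda^2e^{C\sqrt\Lambda}=L^{o(1)}$ knots.

*Step 4: occupied cells.* At the knots of an upward run, $Y^+$ is within $s$ of a nondecreasing sequence. We bound the number of cells met by any set of times with this property.

By Girsanov's theorem, the law of $Y^+-Y^+(a)$ is absolutely continuous with respect to that of a Brownian motion run with the clock $\int_a^\tau\omega^{-2}$. Neither law depends on $n$, and the clock is bi-Lipschitz. We may therefore argue for Brownian motion.

Embed a simple random walk by recording the successive distinct points of $s\mathbb Z$ that the path visits. Whp, the walk takes fewer than $1/h$ steps and each step lasts at most $s^2\Lambda^2$. So each step meets at most $C\Lambda^4$ cells.

At the times in question, the walk, in units of $s$, is within 2 of a nondecreasing sequence. Its values in any one residue class modulo 5 are therefore nondecreasing. Angel, Balka and Peres (2017, Corollary 1.1) proved that, for every $\epsilon>0$, the longest nondecreasing subsequence of an $m$-step simple random walk has length at most $m^{1/2+\epsilon}$ whp.

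So each run meets at most $C\Lambda^4h^{-1/2-\epsilon}=C\Lambda^4L^{1/3+2\epsilon/3}$ cells. With Steps 1 and 3, this gives the upper bound.

*Step 5: small $\mu$.* Fix $m$. Compare $\hat g$ with a step approximation of $Y$ that has $m$ nearly equal pieces and jumps only at marked levels. By (1) and (15),
$$\|\hat g-Y\|^2\le C\sup_{|\tau-\tau'|\le2T/m}|Y(\tau)-Y(\tau')|^2+C\mu mM+o_p(1),\tag{17}$$
where $C$ does not depend on $\mu$ or $m$. Choose $m$ large and then $\mu$ small, and apply (3). ∎

### A.7 Proofs of Theorems 4 and 5

**Proof of Theorem 4.** Put $\mu=s\sqrt\Delta$. By (2), (7), (13) and (14), for each $s>0$,
$$\Delta^{2/3}\mathcal I\xrightarrow{p}\gamma T\Big(\frac{s^{2/3}}{2H}+cs^{-1/3}\Big).$$
The convergence is uniform on compact subsets of $(0,\infty)$. For the loss term this follows from Lemma 2(ii), and for the count it follows from monotonicity of $N^\pm$.

For $s\ge A$, the loss term is at least $R(A\sqrt\Delta)/(C\Delta)-o_p(1)$. For $0\le s\le1/A$, the count is at least $N^-(\sqrt\Delta/A)$. After multiplication by $\Delta^{2/3}$, both bounds have limits that tend to infinity with $A$.

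Hence $\hat\mu/\sqrt\Delta$ converges to the unique minimizer $s=cH$ of the limit. This proves part 1. Substituting into the count gives part 2.

By (4), $\langle Y-g,g\rangle=\mu\mathrm{TV}(g)$. Therefore
$$\|\tilde g\|^2-\|\hat g\|^2=R+2\mu\mathrm{TV}(g)+O_p(\delta).$$
By (14) with $\chi=1/\omega$, the right side equals $\{3\gamma+o_p(1)\}\mu^{2/3}\int_a^b\omega^{-1}$. By monotonicity of $R$ and $\mathrm{TV}(g)$, this holds uniformly for $s$ in compact sets. Since $\int_a^b\omega^{-1}=Q(b)-Q(a)$, part 3 follows. ∎

**Proof of Theorem 5.** *Part 1.* By (2), it suffices to find, for each $\eta>0$, a fit on the path with
$$\kappa\,\mathrm{edf}=o_p(K),\qquad\limsup_nP(\|\hat g-Y\|>\eta)\le\eta.$$
For FL, take a small fixed $\mu$ and use Theorem 1 and Lemma 2(iii). For FAL, take a small fixed $\mu$ and use Theorem 3 and (17).

For FS, take the fit under the constraint $\max|\nabla\hat g_k|\le\Delta^{3/4}$. It lies on the path by linear programming duality. Every fixed Lipschitz function is eventually feasible, so (1) gives $\|\hat g-Y\|\xrightarrow{p}0$.

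Call $k$ *slack* if $|\nabla\hat g_k|<\Delta^{3/4}$. Then edf is at most 2 plus the number of slack indices. At a slack index the Lagrange multiplier vanishes. So the loss subgradients in the optimality conditions sum to zero between any two slack indices.

Suppose a window of $m$ indices contains slack indices $i<j<k$. By Lemma 1, the $f$-weighted averages of $Y$ on $[i,j)$ and $[j,k)$ then differ by at most $m\Delta^{3/4}+C\delta=o(\sqrt\Delta)$. Their difference is a linear combination of increments of $Y$, with coefficient one on $\nabla Y_j$. By (8), it is normal with variance at least $\Delta/C$.

For fixed $m$, this event thus has probability $o(1)$, uniformly over windows. Hence $\mathrm{edf}\le2K/m+o_p(K)$ for every $m$, as required.

*Parts 2 and 3.* Complete fusion has $\mathcal I=O_p(K)$. So the selected fit has $\hat N=O_p(K/\kappa)=O_p(\sqrt K)$.

For any nonrandom $\mu_n\to0$ with $\mu_n\ge K^{-2/3}$, (13) and (14) give $N^-(\mu_n)/\sqrt K\xrightarrow{p}\infty$. By (7) and monotonicity, $P(\hat\mu\le\mu_n)\to0$. Since $\mu_n$ may decrease arbitrarily slowly, $\hat\mu$ is bounded away from zero in probability. In part 2, $\hat N=o_p(\sqrt K)$, so Theorem 1 gives $\hat V\xrightarrow{p}0$.

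In part 3, (14) gives $R(\hat\mu)\ge R(\mu_n)\ge\mu_n^{2/3}/C$ whp, for every such sequence. Hence $\hat D$ is bounded away from zero in probability.

Finally, for a large fixed $m$, consider the event $\sup_{[a,b]}|Y(\tau)-m\tau|\le1$. Its probability is positive and does not depend on $n$. On this event $J(1)\le Cm$, so (2) and Theorem 1 give $\mathcal I\le\{Cm+o_p(1)\}K$ at $\mu=1$. On the same event, every fit with $\hat V\le1$ has $\mathcal I\ge\{m^2/C-o_p(1)\}K$. For $m$ large enough, the selected fit therefore has $\hat V>1$ on this event, apart from a set of vanishing probability. ∎

## References

Angel, O., Balka, R. and Peres, Y. (2017), Increasing subsequences of random walks. *Mathematical Proceedings of the Cambridge Philosophical Society* **163**, 173–185. Numbering as in arXiv:1407.2860.

Bertoin, J. (1998), The inviscid Burgers equation with Brownian initial velocity. *Communications in Mathematical Physics* **193**, 397–406.

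Biane, P. and Yor, M. (1987), Valeurs principales associées aux temps locaux browniens. *Bulletin des Sciences Mathématiques* **111**, 23–101.

Blumenthal, R., Getoor, R. and Ray, D. (1961), On the distribution of first hits for the symmetric stable processes. *Transactions of the American Mathematical Society* **99**, 540–554.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2014), Gaussian approximation of suprema of empirical processes. *Annals of Statistics* **42**, 1564–1597.

Cristoferi, R., Ferreira, R., Fonseca, I. and Iglesias, J. (2025), Monotonicity of the jump set and jump amplitudes in one-dimensional TV denoising. arXiv:2502.11714.

Dembo, A., Ding, J. and Gao, F. (2013), Persistence of iterated partial sums. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* **49**, 873–884.

Denisov, D. and Wachtel, V. (2015), Exit times for integrated random walks. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* **51**, 167–193.

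Getoor, R. (1961), First passage times for symmetric stable processes in space. *Transactions of the American Mathematical Society* **101**, 75–90.

Jiang, L., Wang, H. J. and Bondell, H. D. (2013), Interquantile shrinkage in regression models. *Journal of Computational and Graphical Statistics* **22**, 970–986.

Koenker, R. and Bassett, G. (1978), Regression quantiles. *Econometrica* **46**, 33–50.

Komlós, J., Major, P. and Tusnády, G. (1976), An approximation of partial sums of independent RV's, and the sample DF. II. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **34**, 33–58.

Neveu, J. and Pitman, J. (1989), Renewal property of the extrema and tree property of the excursion of a one-dimensional Brownian motion. *Séminaire de Probabilités* **23**, 239–247.

Sinai, Ya. G. (1992), Statistics of shocks in solutions of inviscid Burgers equation. *Communications in Mathematical Physics* **148**, 601–621.

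Szendrei, T., Bhattacharjee, A. and Schaffer, M. E. (2024), Fused LASSO as non-crossing quantile regression. arXiv:2403.14036.

Tibshirani, R. J. and Taylor, J. (2012), Degrees of freedom in lasso problems. *Annals of Statistics* **40**, 1198–1232.

Varin, C. and Vidoni, P. (2005), A note on composite likelihood inference and model selection. *Biometrika* **92**, 519–528.
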